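\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_\ge}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\me}{\mathbf{e}}
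\newcommand{\mg}{\mathbf{g}}
\newcommand{\mt}{\mathbf{t}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Kesten's Choquet-Deny lemma and entropy]{An Entropy Threshold for Removing Equicontinuity from Kesten's Choquet-Deny Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Markov chain $M_n=\mA_nM_{n-1}$ on the nonnegative cone of $\R^d$, $d\ge2$, driven by iid allowable nonnegative matrices that satisfy a positivity and aperiodicity condition. By work of Kesten and Mentemeier, a bounded continuous harmonic function is constant if it is equicontinuous in the angular variable. We replace all regularity of the function by a condition on the law of $\mA_1$. Suppose that this law has compact support in $GL(d,\R)$ and is Zariski dense modulo scalars, and that its entropy at exponentially small scales exceeds $\chi=\sum_j(\gamma_1-\gamma_j)$, where the $\gamma_j$ are the Lyapunov exponents. Then every bounded measurable harmonic function is constant Lebesgue almost everywhere. In each dimension there are continuous counterexamples with entropy arbitrarily close to $\chi$. Without the additional assumptions on the law, we show that for continuous functions equicontinuity at one point of the limit set suffices.
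\end{abstract}

\maketitle

\section{Introduction}

Fix $d\ge2$, put $V=[0,\infty)^d\setminus\{0\}$, and let $\Sp$ be the set of vectors in $V$ of euclidean length one. A nonnegative $d\times d$ matrix $\ma$ is \emph{allowable} if each of its rows and columns has a positive entry. It then maps both $V$ and $\inte V$ into themselves, and we write $\ma\cdot v=\ma v/|\ma v|$. Let $(\mA_n)_{n\in\N}$ be iid allowable matrices with law $\mu$, and set $\mPi_n=\mA_n\cdots\mA_1$. A bounded Borel function $L$ on $V$ is \emph{harmonic} for the chain $M_n=\mPi_nM_0$ if
\begin{equation}\label{eq:harm}
L(v)=\E L(\mA_1v)\qquad\text{for all }v.
\end{equation}

Kesten's renewal theorem relies on a Choquet-Deny lemma \cite[Lemma 1]{Kesten}. Mentemeier \cite[Theorem 2.2]{Ment} gave it the following form for nonnegative matrices, written there in the coordinates $v=e^{-s}x$. Under the condition (C) recalled below, a continuous harmonic function is constant provided that
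\begin{equation}\label{eq:equi}
\lim_{\Sp\ni y\to z}\ \sup_{r>0}|L(ry)-L(rz)|=0
\end{equation}
for every $z\in\inte\Sp$. A property of Choquet-Deny type for invertible matrices, based on spectral gaps in H\"older spaces, appears in \cite[Section 5.4]{GL}. In Markov renewal theory, regularity assumptions can be avoided when the driving chain is Harris recurrent \cite{Als}. For finitely supported $\mu$, however, the chain $\mPi_n\cdot v$ stays in a countable set and is typically not of this kind. For the difficulties caused by singular step distributions on groups, see \cite{BF,Brof}.

We show that, for Zariski dense laws with compact support, both \eqref{eq:equi} and continuity can be dispensed with once the entropy of $\mu$ exceeds the rate $\chi$ at which $\mPi_n$ contracts volume on $\Sp$. This bound cannot be lowered in any dimension. For $d\ge3$ it is strictly smaller than the rate $\sum_{i<j}(\gamma_i-\gamma_j)$ of volume growth in the group. In particular, distinct products need not come close to each other, and the theorem covers certain free semigroups of unimodular integer matrices.

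Several ideas are borrowed. Radial smoothing and the martingale argument of Lemma \ref{lem:kesten} come from \cite{Kesten,Ment}. Producing periods of martingale limits is the method of Azencott, Guivarc'h and Raugi; see the account in \cite{BF}. Our way of producing them, by prefixing a common past to two paths, is modelled on the exponential drift of Benoist and Quint \cite{BQ11}. Entropy at exponentially small scales is taken from the dimension theory of Hochman \cite{Hoch} and Hochman and Solomyak \cite{HS}. In that theory, $\chi$ is the entropy at which the Lyapunov dimension reaches $d-1$; for recent results on Lyapunov dimension in the affine setting see \cite{LPZ}. Lemma \ref{lem:shear} is a variant of the Mautner phenomenon, and its role resembles that of the orientation of cylinders in \cite{HR}.

\section{Statement of Results}

Let $\Gamma$ be the semigroup generated by $\supp\mu$, the support being taken in the set of allowable matrices. For a strictly positive matrix $\ma$, denote by $\lambda_\ma$ its Perron eigenvalue and by $w_\ma\in\inte\Sp$ the corresponding eigenvector. The \emph{limit set} $W(\Gamma)$ is the closure of the set of all $w_\ma$ with $\ma\in\Gamma$ strictly positive.

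\begin{defin}
The law $\mu$ satisfies
\begin{enumerate}
\item[(C)] if the numbers $\log\lambda_\ma$, for strictly positive $\ma\in\Gamma$, generate a dense subgroup of $\R$;
\item[(Z)] if $\supp\mu$ is a compact subset of $GL(d,\R)$ and no nonzero homogeneous polynomial in the matrix entries vanishes on $\Gamma$.
\end{enumerate}
\end{defin}

The second part of (Z) is Zariski density modulo scalars. If (Z) holds and $\Gamma$ contains a strictly positive matrix, then (C) holds as well. Indeed, the strictly positive elements then form a Zariski dense semigroup, and the logarithms of the dominant eigenvalues of a strongly irreducible proximal semigroup generate a dense subgroup of $\R$ \cite[Proposition 2.5]{GL}.

Under (Z), define the Lyapunov exponents by $\gamma_1+\dots+\gamma_j=\lim n^{-1}\log\|\wedge^j\mPi_n\|$ a.s., and put
$$\chi=\sum_{j=2}^d(\gamma_1-\gamma_j)=d\gamma_1-\E\log|\det\mA_1|.$$
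We compare matrices modulo scalars by $\dist(\mg,\mg')=\min_\pm\bigl\|\,\mg/\|\mg\|\pm\mg'/\|\mg'\|\,\bigr\|$.

\begin{defin}
With $p_{n,q}(\mg)=\Prob(\dist(\mPi_n,\mg)<e^{-qn})$, the \emph{entropy} of $\mu$ is
$$h=\sup_{q>0}\ \limsup_{n\to\infty}\ -\frac1n\,\E\log p_{n,q}(\mPi_n)\in[0,\infty].$$
\end{defin}

\begin{thm}\label{thm:main}
Assume (C), (Z) and $h>\chi$. Then every bounded Borel harmonic function on $V$ is constant Lebesgue almost everywhere. In particular, every bounded continuous harmonic function is constant.
\end{thm}

The entropy is easily identified in two situations. Suppose first that $\mu$ is carried by finitely many matrices with algebraic entries. For products $\mg,\mg'$ of length $n$, the numbers $g_{ij}g'_{kl}-g_{kl}g'_{ij}$ lie in a fixed number field and have logarithmic height $O(n)$. By Liouville's inequality, products that are not proportional are at distance at least $e^{-qn}$, for some fixed $q$. So $h$ is the random walk entropy $\lim n^{-1}H(\R\mPi_n)$, where $H$ denotes Shannon entropy. Suppose next that $\mu$ gives mass at most $Cr^\alpha$ to each $\dist$-ball of radius $r$, for some $\alpha>0$. Conditioning on $\mA_2,\dots,\mA_n$ gives $p_{n,q}\le Ce^{-\alpha(q-C')n}$, so $h=\infty$.

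\begin{cor}
Let $\mu$ satisfy (C) and (Z), and be carried by finitely many matrices with algebraic entries that generate a free semigroup modulo scalars. If $H(\mu)>\chi$, then all bounded continuous harmonic functions are constant.
\end{cor}

The constant $\chi$ is optimal in the following sense.

\begin{thm}\label{thm:sharp}
For every $d\ge2$ and $\epsilon>0$ there is a law $\mu$ on finitely many strictly positive rational matrices which satisfies (C), (Z) and $h>\max\{1,\chi-\epsilon\}$, and which has a nonconstant bounded continuous harmonic function.
\end{thm}

Nor can Zariski density be replaced by strong irreducibility and proximality. Let a strictly positive $\ma\in SL(2,\R)$, drawn from a bounded density with compact support, act on $\mathbf s=\left(\begin{smallmatrix}v_1&v_2\\v_2&v_3\end{smallmatrix}\right)$ by $\mathbf s\mapsto\ma\mathbf s\ma^\top$. The resulting law on $3\times3$ matrices satisfies (C) and $h=\infty$, but $\arctan(v_1v_3-v_2^2)$ is harmonic.

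For laws outside the scope of Theorem \ref{thm:main} we have the following complement, whose first case contains \cite[Theorem 2.2]{Ment}.

\begin{thm}\label{thm:general}
Assume (C), and let $L$ be bounded, continuous and harmonic. Then $L$ is constant in each of the following cases:
\begin{enumerate}[(a)]
\item \eqref{eq:equi} holds for at least one $z\in W(\Gamma)$;
\item $\log\|\mA_1\|$ and $\log\min_{x\in\Sp}|\mA_1x|$ are integrable, and $n^{-1}\log\|\mPi_n\|\to0$ a.s.
\end{enumerate}
\end{thm}

Multiplying all matrices by a constant changes neither $h$ nor $\chi$. Hence (b) shows that $h<\chi$ does not by itself produce a continuous counterexample. We do not classify the laws with $h\le\chi$.

Sections \ref{sec:C} and \ref{sec:Z} collect consequences of the two conditions, among them Theorem \ref{thm:general}. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Theorem \ref{thm:sharp} in Section \ref{sec:ex}. The last section treats matrices with entries of either sign. The letters $C,c$ denote positive constants that may change from line to line.

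\section{Implications of Condition (C)}\label{sec:C}

Assume (C) in this section. For $v,w\in\inte V$ put $\delta(v,w)=\max_i|\log(v_i/w_i)|$. Allowable matrices preserve the coordinatewise order, so
\begin{equation}\label{eq:thompson}
\delta(\ma v,\ma w)\le\delta(v,w),\qquad \bigl|\log|\ma v|-\log|\ma w|\bigr|\le\delta(v,w).
\end{equation}

\begin{lem}\label{lem:rec}
Let $\ma\in\Gamma$ be strictly positive and $\epsilon>0$. Almost surely there are arbitrarily large $n<n'$ such that for all $v\in V$
$$\delta(\mPi_n\cdot v,w_\ma)<\epsilon,\qquad\delta(\mPi_{n'}v,\lambda_\ma\mPi_nv)<\epsilon.$$
Moreover, $|\mPi_n\cdot v-\mPi_n\cdot w|\to0$ a.s.\ for all $v,w\in V$.
\end{lem}

\begin{proof}
By the Perron-Frobenius theorem, $\ma^p\cdot x\to w_\ma$ uniformly on $\Sp$. Take $p$ large. For $(\ma',\ma'')$ near $(\ma^p,\ma)$ and all $u\in V$ we then have $\delta(\ma'\cdot u,w_\ma)<\epsilon$ and $\delta(\ma''\ma'u,\lambda_\ma\ma'u)<\epsilon$. The products over two consecutive blocks of suitable lengths form such a pair with positive probability, hence infinitely often. The last assertion follows from the first and \eqref{eq:thompson}.
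\end{proof}

The next lemma is the form of the Kesten-Mentemeier result that we need.

\begin{lem}\label{lem:kesten}
Let $L$ be bounded and satisfy \eqref{eq:harm} on $\inte V$. If $|L(v)-L(w)|\le C\delta(v,w)$ there, then $L$ is constant on $\inte V$.
\end{lem}

\begin{proof}
The bounded martingale $L(\mPi_nv)$ converges a.s., and its limit has mean $L(v)$. By Lemma \ref{lem:rec} the limits for $v$ and $\lambda_\ma v$ agree, so $L(\lambda_\ma v)=L(v)$. By (C) and continuity, $L$ is constant on rays. Lemma \ref{lem:rec} now shows that the limit equals $L(w_\ma)$ for every $v$.
\end{proof}

If $L$ is harmonic and $\varphi\in C^1_c(\R)$, then $L_\varphi(v)=\int L(e^rv)\varphi(r)\,dr$ is harmonic. It inherits continuity and \eqref{eq:equi} from $L$, and it tends to $L$ in $L^1_{\rm loc}$ along an approximate identity. In the proofs of constancy we may therefore assume that
\begin{equation}\label{eq:radial}
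|L(e^rv)-L(v)|\le C|r|\qquad\text{for all }v\text{ and }r.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $v,w\in\inte V$ and put $w_n=|\mPi_nv|\,(\mPi_n\cdot w)$. By \eqref{eq:thompson} and \eqref{eq:radial}, $|L(w_n)-L(\mPi_nw)|\le C\delta(v,w)$. It suffices to show that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}|L(\mPi_nv)-L(w_n)|=0\quad\text{a.s.}
\end{equation}
Indeed, the martingale limits for $v$ and $w$ then differ by at most $C\delta(v,w)$, and Lemma \ref{lem:kesten} applies.

In case (a), Lemma \ref{lem:rec} shows that $\mPi_n\cdot v$ and $\mPi_n\cdot w$ visit each neighbourhood of $z$ simultaneously infinitely often. This gives \eqref{eq:liminf}.

In case (b), let $X_0$ be independent of $(\mA_n)$, with an ergodic stationary law on $\Sp$. Since $\mPi_n$ is eventually strictly positive, $X_0\in\inte V$ a.s. Thus $S_n=\log|\mPi_nX_0|$ stays at bounded distance from $\log\|\mPi_n\|$ and from $\log|\mPi_nv|$. Its increments are stationary, ergodic, integrable and centred, so $\liminf|S_n|=0$ by Atkinson's theorem \cite{Atk}. Along a subsequence, $\mPi_nv$ and $w_n$ therefore stay in a compact subset of $V$, while their distance tends to zero. This gives \eqref{eq:liminf}.
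\end{proof}

\section{Implications of Condition (Z)}\label{sec:Z}

From here until the end of the proof of Proposition \ref{prop:field}, $\mu$ is any law on $GL(d,\R)$ satisfying (Z); nonnegativity is not used. The laws of $\mA_1^\top$ and $\mA_1^{-1}$ satisfy (Z) too. We use the following known results.

\begin{enumerate}[(F1)]
\item (Goldsheid and Margulis \cite{GM}; see also \cite{BQ16}.) Under (Z), $\gamma_1>\dots>\gamma_d$, and $\Gamma$ is strongly irreducible and proximal on each $\wedge^j\R^d$ and on $\operatorname{Sym}^2\R^d$.
\item (Guivarc'h, see \cite[Theorem 14.1]{BQ16}; Le Page, see \cite[Chapter V]{BL}.) Let $\mu'$ be a compactly supported law on invertible matrices generating a strongly irreducible proximal semigroup, and let $\nu'$ be its unique stationary law on projective space. There are $C,c,\beta>0$ such that for all $z\ne0$, $r>0$, $n\ge1$ and all lines $\ell,\ell'$,
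$$\nu'\{\R x:|\langle x,z\rangle|\le r|x||z|\}\le Cr^\beta,\qquad\int\dist(\mg\ell,\mg\ell')\,\mu'^{*n}(d\mg)\le Ce^{-cn}.$$
\item (Benoist and Quint \cite{BQ14}.) Let $\mu'$ be a law on $SL(d,\R)$ whose support generates a Zariski dense subgroup. In the projective space of any finite-dimensional representation of $SL(d,\R)$, each ergodic $\mu'$-stationary probability measure is carried by a compact orbit.
\end{enumerate}

Let $\Omega=(\supp\mu)^\N$, with the product measure $\Prob$ and the shift $\theta$. By (F1) and Oseledets' theorem, there is a Borel set $\Omega_0=\theta^{-1}\Omega_0$ of full measure on which
$$E_j(\omega)=\{v\in\R^d:\limsup n^{-1}\log|\mPi_nv|\le\gamma_{j+1}\}$$
has codimension $j$ for $0\le j<d$. Put $E_d=\{0\}$. Choose a Borel family of orthogonal matrices $\my(\omega)$, with columns $y_1,\dots,y_d$, such that $y_{j+1},\dots,y_d$ span $E_j(\omega)$ for each $j$. Since $\mA_1E_j(\omega)=E_j(\theta\omega)$, the cocycle
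$$\mt_n(\omega)=\my(\theta^n\omega)^\top\,\mPi_n\,\my(\omega)$$
takes values in the group $P$ of invertible lower triangular matrices.

The $i$-th column of $\mt_n$ has norm at most $e^{n\gamma_i+o(n)}$, and $|\det\mt_n|=e^{n\sum\gamma_i+o(n)}$. Hence
\begin{equation}\label{eq:diag}
n^{-1}\log|(\mt_n)_{ii}|\to\gamma_i\quad\text{a.s.}
\end{equation}
By Cramer's rule and Hadamard's inequality, the $i$-th row of $\mt_n^{-1}$ has norm at most $e^{-n\gamma_i+o(n)}$. Let $\me_{ji}$ be the matrix units and $\mathfrak n$ the span of those with $j>i$. It follows that a.s.
\begin{equation}\label{eq:contract}
\mt_n\mathbf x\,\mt_n^{-1}\to0\qquad\text{for all }\mathbf x\in\mathfrak n.
\end{equation}

The unit vectors $\xi_j=y_1\wedge\dots\wedge y_j$ satisfy
\begin{equation}\label{eq:xi}
(\wedge^j\mPi_n)^\top\xi_j(\theta^n\omega)=(\mt_n)_{11}\cdots(\mt_n)_{jj}\;\xi_j(\omega).
\end{equation}
So the law of $\R\xi_j$ is stationary for $(\wedge^j\mA_1)^\top$. By (F1) and (F2), for $z\neq0$ and for nonzero quadratic forms $\psi$ on $\R^d$,
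\begin{equation}\label{eq:reg}
\Prob(|\langle\xi_j,z\rangle|\le r|z|)\le Cr^\beta,\qquad\Prob(|\psi(\xi_1)|\le r\|\psi\|)\le Cr^\beta.
\end{equation}
Likewise, for subspaces $D,D'\subset\R^d$ of equal dimension, with the distance of the Pl\"ucker embedding,
\begin{equation}\label{eq:lepage}
\E\dist(\mPi_n^{-1}D,\mPi_n^{-1}D')\le Ce^{-cn}.
\end{equation}

\begin{lem}\label{lem:rigid}
Let $\mathfrak s(\omega)\subset\mathfrak n$ be a measurable family of subspaces with $\mathfrak s(\theta\omega)=\mt_1\mathfrak s(\omega)\mt_1^{-1}$. Then a.s.\ $\mathfrak s(\omega)$ is spanned by matrix units, and $[\mathfrak n,\mathfrak s(\omega)]\subset\mathfrak s(\omega)$.
\end{lem}

\begin{proof}
By ergodicity, $\dim\mathfrak s$ is a.s.\ constant. Through the Pl\"ucker and Segre embeddings, the pair $\pi(\omega)=(\my\mathfrak s\my^\top,\my\mathfrak n\my^\top)$ is a point in the projective space of a representation of $SL(d,\R)$. Let $\tau$ be the first $n\ge1$ with $\det\mPi_n>0$. Then $\pi(\omega)$ is the conjugate of $\pi(\theta^\tau\omega)$ by $\mPi_\tau^{-1}$. So the law of $\pi$ is stationary for $\mPi_\tau^{-1}$, rescaled to have determinant one. The latter law is Zariski dense in $SL(d,\R)$, because the elements of $\Gamma$ with positive determinant are Zariski dense modulo scalars.

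By (F3) and ergodic decomposition, the stabilizer $G$ of $(\mathfrak s(\omega),\mathfrak n)$ in $SL(d,\R)$ is a.s.\ cocompact. It is an algebraic subgroup of $P_1=P\cap SL(d,\R)$, so the quotient $P_1^\circ/G^\circ$ of the identity components is compact. A quotient of a simply connected solvable Lie group by a closed connected subgroup is diffeomorphic to a euclidean space. Hence $G^\circ=P_1^\circ$. Thus $\mathfrak s(\omega)$ is normalized by the positive diagonal matrices and by $\exp\mathfrak n$, which gives both claims.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

We shall show that the limit of $L(\mPi_nv)$ depends on $v$ only through $\langle\xi_1,v\rangle$. This is done one coordinate at a time. The directions in which such a limit is constant give rise to new functions with values in a projective line, so the induction has to include these.

Let $\overline\R=\R\cup\{\infty\}$ be the projective line. A \emph{type} is a pair $(m,b)$ with $1\le m\le d$ and either $b=0$ or $m<b<d$. Given a type, $\mt\in P$ acts on $\R^m$ through its upper left $m\times m$ block, and we write $\mt v$ for this action. It acts on $\overline\R$, fixing $\infty$, by
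$$\mt*z=z\quad(b=0),\qquad\qquad\mt*z=\frac{t_{b+1,b}+t_{b+1,b+1}\,z}{t_{bb}}\quad(b\ne0).$$

\begin{defin}
A \emph{field} of type $(m,b)$ is a Borel map $Z:\Omega_0\times\R^m\to\overline\R$ such that
$$Z_{\theta\omega}(\mt_1(\omega)v)=\mt_1(\omega)*Z_\omega(v)\qquad\text{for all }(\omega,v).$$
\end{defin}

Null sets in $\Omega_0\times\R^m$ refer to $\Prob\otimes\Leb$.

\begin{prop}\label{prop:field}
Assume (Z) and $h>\chi$. A field of type $(m,0)$ agrees a.e.\ with a function of $(\omega,v_1)$. A field of type $(m,b)$ with $b\ne0$ equals $\infty$ a.e.
\end{prop}

\begin{lem}\label{lem:base}
Proposition \ref{prop:field} holds for $m=1$.
\end{lem}

\begin{proof}
Only $b\neq0$ needs an argument. Put $D_\omega(v)=E_{b+1}(\omega)+\R(y_b+Z_\omega(v)y_{b+1})$ if $Z_\omega(v)$ is finite, and $D_\omega(v)=E_b(\omega)$ otherwise. Then $\mPi_nD_\omega(v)=D_{\theta^n\omega}(\mt_nv)$. Let $I\subset\R\setminus\{0\}$ be compact. The substitution $w=\mt_nv$ gives
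\begin{multline*}
\E\int_I\dist(D_\omega(v),E_b(\omega))\frac{dv}{|v|}\\
\le\int_{e^{-Cn}\le|w|\le e^{Cn}}\E\dist\bigl(\mPi_n^{-1}D_{\theta^n\omega}(w),\mPi_n^{-1}E_b(\theta^n\omega)\bigr)\frac{dw}{|w|}.
\end{multline*}
Since $\theta^n\omega$ is independent of $\mPi_n$, the right side is $O(ne^{-cn})$ by \eqref{eq:lepage}. So $D_\omega(v)=E_b(\omega)$ a.e., which means that $Z=\infty$ a.e.
\end{proof}

For the induction step, assume $h>\chi$, fix a field $Z$ of type $(m,b)$ with $m\ge2$, and suppose that the proposition holds for all types with a smaller first entry.

For a euclidean space $F$, let $L^0(F)$ be the Polish space of a.e.\ classes of Borel maps $F\to\overline\R$, with local convergence in measure and a bounded metric $\varrho$. The affine groups of $F$ and of $\R$ act continuously on it. For continuous actions of Lie groups on Polish spaces, stabilizers and their Lie algebras are Borel functions of the point. This accounts for the measurability of the objects below.

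For $1\le j<m$ put $F_j=\{v\in\R^m:v_1=\dots=v_j=0\}$, and define the \emph{slice}
$$Z^j_{\omega,v}=Z_\omega(v+\cdot)|_{F_j}\in L^0(F_j).$$
Let $\Per_j(\omega,v)$ be the linear space of all $u\in F_j$ such that this slice is invariant under translation by $\R u$. It depends only on $\omega,v_1,\dots,v_j$, and $\Per_j(\theta\omega,\mt_1v)=\mt_1\Per_j(\omega,v)$. Our goal is to show that
$$\cN=\{(\omega,v):Z_\omega(v)\ne\infty,\ \Per_{m-1}(\omega,v)=\{0\}\}$$
is null. \emph{We suppose the contrary.} The sections satisfy $\cN_{\theta\omega}=\mt_1\cN_\omega$, so by ergodicity
\begin{equation}\label{eq:contrary}
\Leb(\cN_\omega)>0\quad\text{a.s.}
\end{equation}

\begin{lem}\label{lem:noper}
For a.e.\ $(\omega,v)\in\cN$ we have $\Per_j(\omega,v)=\{0\}$ for all $1\le j<m$.
\end{lem}

\begin{proof}
Let $j\le m-2$ and assume the claim for $j+1$. By Fubini's theorem, $\Per_j\cap F_{j+1}\subset\Per_{j+1}$ a.e. So a.e.\ on $\cN$, the space $\Per_j$ is either zero or a line spanned by a vector of the form $e_{j+1}+ze_{j+2}+\sum_{i>j+2}c_ie_i$. Define $Z'_\omega(v_1,\dots,v_j)=z$ whenever $\Per_j(\omega,v)$ is such a line, and $Z'=\infty$ otherwise. Then $Z'$ is a field of type $(j,j+1)$. By the induction hypothesis it equals $\infty$ a.e.
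\end{proof}

For $\mt\in P$, let $\bar\mt$ consist of the diagonal block of $\mt$ with indices $1,\dots,m$ and, if $b\ne0$, the diagonal block with indices $b,b+1$. The map $\mt\mapsto\bar\mt$ is a homomorphism onto a Lie group $\bar P$, and both actions factor through it. The next lemma says that two typical parts of $Z$ cannot be related by a large shear.

\begin{lem}\label{lem:shear}
For $\epsilon>0$ there are a Borel set $\cG\subset\cN$ on which $|v|$ is bounded, a number $c_0>0$ with $\Prob(\Leb(\cG_\omega)\ge c_0)>1-\epsilon$, and a compact set $\cK\subset\bar P$ with the following property. If $(\omega,v),(\omega',v')\in\cG$ and $\mT\in P$ satisfy
$$\max_i\bigl|\log|T_{ii}|\bigr|\le1,\qquad\mT v'=v,\qquad Z_\omega(\mT w)=\mT*Z_{\omega'}(w)\ \text{ for all }w,$$
then $\bar\mT\in\cK$.
\end{lem}

\begin{proof}
Lebesgue's differentiation theorem in one variable, for maps into a separable metric space, gives for $1\le j<m$ and a.e.\ $(\omega,v)$
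\begin{equation}\label{eq:leb}
\lim_{r\downarrow0}\frac1r\int_{-r}^r\varrho\bigl(Z^j_{\omega,v+se_j},Z^j_{\omega,v}\bigr)\,ds=0.
\end{equation}
By Lemma \ref{lem:noper}, Egorov's theorem and inner regularity, $\cN$ is, up to a null set, an increasing union of Borel sets on each of which
\begin{enumerate}[(i)]
\item $|v|$, $1/|v_1|$ and $|Z_\omega(v)|$ are bounded;
\item the convergence in \eqref{eq:leb} is uniform;
\item each $Z^j_{\omega,v}$ lies in a compact subset of $L^0(F_j)$ none of whose elements is invariant under a line of translations.
\end{enumerate}
By \eqref{eq:contrary}, a sufficiently large one of these sets, which we call $\cG$, satisfies the probability bound for some $c_0$.

Take sequences $(\omega_n,v_n),(\omega'_n,v'_n)\in\cG$ and $\mT_n$ as in the statement. We must show that the entries of $\bar\mT_n$ are bounded. For the second block this follows from (i) and $Z_{\omega_n}(v_n)=\mT_n*Z_{\omega_n'}(v_n')$. The restrictions of $\mT_n$ to the line $F_{m-1}$ are bounded by assumption.

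Suppose that, for some $2\le j\le m-1$, the restrictions to $F_j$ are bounded but those to $F_{j-1}$ are not. Write $\mT_ne_j=c_ne_j+N_nu_n$ with unit vectors $u_n\in F_j$ and $N_n\ge0$; here $|c_n|\le e$. Pass to a subsequence along which $N_n\to\infty$, $u_n\to u$, the maps $\mT_n|_{F_j}$ tend to an invertible $T$, the actions of $\mT_n$ on $\overline\R$ tend to an invertible affine map $\alpha$, and, by (iii),
$$Z^j_{\omega_n,v_n}\to f,\qquad Z^j_{\omega'_n,v'_n}\to f'.$$
For $s\in[0,1]$ and $w\in F_j$,
$$Z_{\omega_n}\Bigl(v_n+\frac{c_ns}{N_n}e_j+su_n+\mT_nw\Bigr)=\mT_n*Z_{\omega_n'}\Bigl(v_n'+\frac s{N_n}e_j+w\Bigr).$$
Regard both sides as elements of $L^0(F_j)$ that depend on $s$. By (ii), they converge in measure with respect to $s$, and we obtain $f(su+T\,\cdot)=\alpha\circ f'$ for a.e.\ $s\in[0,1]$. The right side does not depend on $s$. So $f$ is invariant under $\R u$, contrary to (iii).

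Hence the restrictions to $F_1$ are bounded. Together with $\mT_nv_n'=v_n$ and (i), this bounds $\mT_n$ on $\R^m$.
\end{proof}

We now discretize $\bar P$. Choose a compact symmetric neighbourhood $O$ of the identity containing all $\bar\mt_1(\omega)$, and a maximal family of disjoint translates $p_iO$. Partition $\bar P$ into Borel \emph{cells}, the $i$-th of which lies between $p_iO$ and $p_iO^2$. Comparison of left Haar measures shows that any left translate of a relatively compact set $\cK$ meets at most $N(\cK)<\infty$ cells. Since finitely many left translates of $O$ cover $O^2$, we can take $N(O^{l+2})\le e^{C_1l}$ for all $l\ge1$, with a fixed $C_1$.

Extend $(\mA_i)$ to an iid sequence indexed by $\Z$. For $k\ge0$ put
$$\omega^k=(\mA_{1-k},\mA_{2-k},\dots),\qquad\mU_k=\mA_0\mA_{-1}\cdots\mA_{1-k},$$
so that $\omega^0=\omega$. For given $n$, let
$$\eta=\theta^n\omega,\qquad\cF=\sigma(\mA_i:i\le0\text{ or }i>n),\qquad Q_k=\text{the cell containing }\bar\mt_{k+n}(\omega^k).$$
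Then $Q_0$ takes at most $e^{C_1n}$ values. By the cocycle identity, $Q_{k+l}$ takes at most $e^{C_1l}$ values once $Q_k$ is known.

\begin{lem}\label{lem:upper}
$H(Q_0\mid\cF)\le n\chi+o(n)$.
\end{lem}

\begin{proof}
Take $\epsilon,\cG,c_0,\cK$ as in Lemma \ref{lem:shear}. Call $\omega\in\Omega_0$ \emph{good} if
$$\Leb(\cG_\omega)\ge c_0,\qquad\|\mPi_n\|\le e^{n(\gamma_1+\epsilon)},\qquad\prod_{i\le m}|(\mt_n)_{ii}|\ge e^{n(\gamma_1+\dots+\gamma_m-\epsilon)}.$$
By \eqref{eq:diag}, this has probability at least $1-2\epsilon$ for large $n$.

Fix $\eta$ and the integer parts of the numbers $\log|(\mt_n)_{ii}|$, $i\le d$. For the latter there are $O(n^d)$ possibilities. For each value of $Q_0$ attained by a good $\omega$ with these data, select one such $\omega$ and form the set $\mt_n(\omega)\cG_\omega\subset\R^m$. If the sets belonging to $\omega$ and $\omega'$ intersect, then Lemma \ref{lem:shear} applies to $\mT=\mt_n(\omega)^{-1}\mt_n(\omega')$, because $\theta^n\omega=\theta^n\omega'$. It gives $\bar\mt_n(\omega')\in\bar\mt_n(\omega)\cK$. So no point lies in more than $N(\cK)$ of the sets.

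Each set has volume at least $c_0e^{n(\gamma_1+\dots+\gamma_m-\epsilon)}$, and all lie in the ball of radius $Ce^{n(\gamma_1+\epsilon)}$ about $0$. As $\sum_{i\le m}(\gamma_1-\gamma_i)\le\chi$, their number is $O(e^{n(\chi+(d+1)\epsilon)})$. Distinguishing whether $\omega$ is good, we get
$$H(Q_0\mid\eta)\le n(\chi+(d+1)\epsilon)+2\epsilon C_1n+O(\log n).$$
Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

A long common past, on the other hand, separates products that are exponentially close.

\begin{lem}\label{lem:lower}
There are $K\ge1$ and $h'>\chi$ such that, for infinitely many $n$, we have $H(Q_k\mid\cF)\ge nh'$ for all $k\ge Kn$.
\end{lem}

\begin{proof}
Choose $q$ with $\limsup-n^{-1}\E\log p_{n,q}(\mPi_n)>\chi$. Let $x$ be the unit vector $\xi_1$ associated with the sequence $(\mA_0^\top,\mA_{-1}^\top,\dots)$. By \eqref{eq:diag} and \eqref{eq:xi}, $|\mU_k^{-1}x|=e^{-k\gamma_1+o(k)}$ a.s. Hence the event
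$$B_n=\bigl\{\|\wedge^2\mU_k\|\,|\mU_k^{-1}x|^2\le e^{-k(\gamma_1-\gamma_2)/2}\text{ for all }k\ge n\bigr\}\in\cF$$
has probability tending to one.

Resample $\mA_1,\dots,\mA_n$ independently, and mark the resulting objects by primes. Write $\mg=\mPi_n$, $\mg'=\mPi_n'$ and $\mt=\mt_{k+n}(\omega^k)$. We have
$$\my(\eta)^\top\mg x=\mt\,\my(\omega^k)^\top\mU_k^{-1}x,$$
and likewise for $\mg'$. If $Q_k=Q_k'$, then $\bar\mt^{-1}\bar\mt'\in O^4$. Since $m\ge2$, the first two coordinates of each of $\my(\eta)^\top\mg x$ and $\my(\eta)^\top\mg'x$ are then obtained by applying the upper left $2\times2$ block of $\mt$ to a vector of norm at most $C|\mU_k^{-1}x|$. The determinant of this block is at most $\|\wedge^2(\mg\mU_k)\|$ in modulus. So on $B_n\cap\{Q_k=Q_k'\}$, for $k\ge Kn$,
\begin{equation}\label{eq:small}
|\langle\xi_2(\eta),\mg x\wedge\mg'x\rangle|\le e^{Cn-Kn(\gamma_1-\gamma_2)/2},
\end{equation}
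where $C$ does not depend on $K$.

Fix $\mg,\mg'$ with $\dist(\mg,\mg')\ge e^{-qn}$. Then $\mg^{-1}\mg'$ is at distance at least $e^{-(q+C)n}$ from $\R\mI$. The linear map sending $\ma$ to the quadratic map $u\mapsto u\wedge\ma u$ has kernel $\R\mI$. Therefore some coordinate of $u\mapsto\mg u\wedge\mg'u$ is a quadratic form of norm at least $e^{-(q+C)n}$, with a larger $C$. Apply \eqref{eq:reg} first to $x$ and then to the independent vector $\xi_2(\eta)$. If $K$ is large enough, it follows that \eqref{eq:small} has probability at most $e^{-d^2qn}$.

Let $R$ be the conditional probability, given the whole sequence $(\mA_i)$, that $\dist(\mg,\mg')\ge e^{-qn}$ and \eqref{eq:small} holds. Put $p=p_{n,q}(\mg)$. We have just shown that $\E(R\mid\mg)\le e^{-d^2qn}$. Moreover $\E(1/p)\le Ce^{d^2qn}$: this many sets of $\dist$-diameter less than $e^{-qn}$ cover all invertible matrices, and each contributes at most one to the expectation. Thus $\E(R/p)\le C$. On $B_n$ we have $\Prob(Q'_k=Q_k\mid(\mA_i))\le p+R$, and so
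\begin{align*}
H(Q_k\mid\cF)&=-\E\log\Prob\bigl(Q_k'=Q_k\mid(\mA_i)\bigr)\\
&\ge-\E(1_{B_n}\log p)-\E\log(1+R/p)\ \ge\ -\Prob(B_n)\,\E\log p-C.
\end{align*}
In the last step we used the independence of $B_n$ and $\mg$.
\end{proof}

The group $\bar P$ acts continuously on $L^0(\R^m)$ by $(\bar\mt f)(v)=\mt*f(\mt^{-1}v)$, and $Z_{\theta\omega}=\bar\mt_1Z_\omega$. The gap between the last two lemmas forces $Z_\omega$ to have a symmetry.

\begin{lem}\label{lem:sym}
With positive probability, $Z_\omega\in L^0(\R^m)$ is fixed by an element of $\bar P$ that differs from the identity and has all diagonal entries equal to one.
\end{lem}

\begin{proof}
Let $J$ record the integer parts of the numbers $n\log|\mt_n(\omega)_{ii}|$ and of the entries of $n\my(\omega)$. Then $H(J)=O(\log n)$. Fix $l\in\N$. By Lemmas \ref{lem:upper} and \ref{lem:lower} and the chain rule, for infinitely many $n$,
$$\sum_{i=1}^{\lceil Kn/l\rceil}H\bigl(Q_{il}\mid Q_{(i-1)l},J,\cF\bigr)\ge n(h'-\chi)-o(n).$$
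Each term is at most $C_1l$, so the terms with $il<\sqrt n$ contribute $o(n)$. Put $c_1=(h'-\chi)/(2K)$. For infinitely many $n$ there is therefore $k=k(n)\ge\sqrt n$ with
\begin{equation}\label{eq:gain}
H(Q_k\mid\cH)\ge c_1l,\qquad\text{where }\cH=\sigma(Q_{k-l},J)\vee\cF.
\end{equation}
All limits below are taken along these $n$.

Now let $(\mA_i')$ be a conditionally independent copy of $(\mA_i)$ given $\cH$. The two sequences have the same law, agree outside $1\le i\le n$, and have the same $J$ and $Q_{k-l}$. Put
$$\mT=\mt_{k+n}(\omega^k)^{-1}\,\mt_{k+n}(\omega'^k).$$
We need four facts.

(1) We have $\bar\mT Z_{\omega'^k}=Z_{\omega^k}$ because $\eta=\eta'$, and $\bar\mT\in O^{2l+4}$ because $Q_{k-l}=Q'_{k-l}$.

(2) The distance $\varrho(Z_{\omega^k},Z_{\omega'^k})$ tends to zero in probability. Indeed, $\omega\mapsto Z_\omega$ is a limit in probability of functions of finitely many coordinates, while $\omega^k$ and $\omega'^k$ both have law $\Prob$ and share their first $k$ coordinates.

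(3) Each $|T_{ii}|$ tends to one in probability. By \eqref{eq:xi} and $J=J'$,
$$|T_{11}\cdots T_{jj}|=e^{O(1/n)}\,\frac{|(\wedge^j\mU_k)^\top\xi_j(\omega')|}{|(\wedge^j\mU_k)^\top\xi_j(\omega)|},\qquad|\xi_j(\omega')-\xi_j(\omega)|=O(1/n).$$
The denominator is at least $\|\wedge^j\mU_k\|\,|\langle z,\xi_j(\omega)\rangle|$, where $z$ is a top left singular vector of $\wedge^j\mU_k$. As $z$ is independent of $\omega$, \eqref{eq:reg} shows that the quotient tends to one in probability.

(4) Let $\cK\subset\bar P$ be open and relatively compact. If $l$ is large enough in terms of $\cK$, then $\Prob(\bar\mT\notin\cK)\ge c_2:=c_1/(2C_1)$. To see this, use \eqref{eq:gain} and conditional independence, and distinguish whether $\bar\mT\in\cK$:
$$c_1l\le H\bigl(Q_k'\mid(\mA_i)\bigr)\le\log2+\log N(\cK)+C_1l\;\Prob(\bar\mT\notin\cK).$$

Fix $\cK$ and such an $l$. By (1), the laws of $(Z_{\omega^k},\bar\mT)$ are tight. Let $(f,T)$ be distributed according to a limit point. Then $f$ has the law of $Z_\omega$. By (1)--(3), $Tf=f$ and the diagonal entries of $T$ are $\pm1$. By (4), $T\notin\cK$ with probability at least $c_2$.

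Thus, with probability at least $c_2$, the group of elements of $\bar P$ that fix $Z_\omega$ and have diagonal entries $\pm1$ is not contained in $\cK$. Since $c_2$ does not depend on $\cK$, this group is infinite with probability at least $c_2$. Its elements with all diagonal entries equal to one form a subgroup of finite index.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:field}]
Let $S(\omega)$ be the closed group of elements of $\bar P$ that fix $Z_\omega$ and have all diagonal entries equal to one. Let $r(\omega)\in[0,\infty]$ be the infimum of $\|T-\mI\|$ over $T\in S(\omega)\setminus\{\mI\}$. Since $S(\theta^n\omega)=\bar\mt_nS(\omega)\bar\mt_n^{-1}$, \eqref{eq:contract} gives $r(\theta^n\omega)\to0$ a.s.\ on $\{r<\infty\}$. By Poincar\'e recurrence, $r=0$ a.s.\ on this event. By Lemma \ref{lem:sym}, $S(\omega)$ thus has positive dimension with positive probability.

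Apply Lemma \ref{lem:rigid} to the preimage $\mathfrak s(\omega)\subset\mathfrak n$ of the Lie algebra of $S(\omega)$. With positive probability, $\mathfrak s(\omega)$ contains either $\me_{b+1,b}$, with $b\ne0$, or some $\me_{ji}$ with $i<j\le m$. In the first case $Z_\omega=Z_\omega+1$ a.e., so $Z_\omega=\infty$ a.e. In the second case, taking brackets gives $\me_{m1}\in\mathfrak s(\omega)$. Then for every $s$ we have $Z_\omega(v+sv_1e_m)=Z_\omega(v)$ for a.e.\ $v$, so $Z_\omega$ is essentially constant on a.e.\ line parallel to $e_m$. In both cases $\Leb(\cN_\omega)=0$, contradicting \eqref{eq:contrary}.

Hence $\cN$ is null. By Fubini's theorem, $Z_\omega$ is essentially constant on a.e.\ line parallel to $e_m$, for a.e.\ $\omega$. Let $\tilde Z_\omega(v_1,\dots,v_{m-1})$ be this essential value where it exists, and $\infty$ elsewhere. Then $\tilde Z$ is a field of type $(m-1,b)$, and $Z=\tilde Z$ a.e. The induction hypothesis for $\tilde Z$ completes the step, and Lemma \ref{lem:base} starts the induction.
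\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume \eqref{eq:radial}. Extend $L$ by zero to $\R^d$ and put
$$Z_\omega(v)=\limsup_{n\to\infty}L(\mPi_n\my(\omega)v).$$
This is a bounded field of type $(d,0)$, and each $Z_\omega$ satisfies \eqref{eq:radial}. By Proposition \ref{prop:field}, $Z_\omega(v)=G_\omega(v_1)$ a.e., where
$$G_\omega(s)=\int_{[0,1]^{d-1}}Z_\omega(s,sw)\,dw,\qquad|G_\omega(e^rs)-G_\omega(s)|\le C|r|.$$
Martingale convergence and Fubini's theorem give, for a.e.\ $v\in V$,
\begin{equation}\label{eq:tilde}
L(v)=\tilde L(v):=\E\,G_\omega(\langle\xi_1(\omega),v\rangle).
\end{equation}
For $v\in\inte V$ we have $|\mPi_nv|\ge\|\mPi_n\|\min_iv_i$. So a.s.\ the hyperplane $E_1=\xi_1^\perp$ misses $\inte V$, which means that $\xi_1\in\pm V$. Consequently $|\tilde L(v)-\tilde L(w)|\le C\delta(v,w)$ on $\inte V$. Invertible matrices preserve null sets, so $\tilde L$ satisfies \eqref{eq:harm} a.e., and by continuity on all of $\inte V$. By Lemma \ref{lem:kesten}, $\tilde L$ is constant there.
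\end{proof}

\section{Examples}\label{sec:ex}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\Delta=\{x\in V:\sum_ix_i=1\}$. By Vitali's covering theorem, its relative interior contains finitely many disjoint homothetic copies $\Delta_i=r_i\Delta+(1-r_i)z_i$ with $0<r_i\le1/10$ and
$$s:=\sum_ir_i^{d-1}>\max\{1/2,e^{-\epsilon}\}.$$
The matrix $\ma_i=3\bigl(r_i\mI+(1-r_i)z_i(1,\dots,1)\bigr)$ maps $\Delta$ onto $3\Delta_i$, and so is strictly positive. Give it the probability $p_i=r_i^{d-1}/s\le1/5$. Then $\gamma_1=\log3$ and $\det\ma_i=3^dr_i^{d-1}$. Therefore $H(p)>1$ and $\chi=H(p)-\log s<H(p)+\epsilon$.

Perturb the $\ma_i$ slightly to rational matrices. They remain strictly positive, the cones $\ma_iV$ remain disjoint, and $\|\ma_iv\|_1\ge2\|v\|_1$ on $V$. The bound on $\chi$ persists because $\gamma_1$ is upper semicontinuous. Distinct words of equal length map $V$ to disjoint cones, so $h=H(p)$.

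We can also arrange that the conjugations by the $\ma_i$ generate the algebra $\operatorname{End}(\mathfrak{sl}_d)$. This condition is Zariski open, and it is nonempty because $SL(d,\R)$ has dense subgroups with two generators. The Zariski closure of $\Gamma$ modulo scalars is an infinite group, whose Lie algebra is invariant under these conjugations and hence equals $\mathfrak{sl}_d$. So (Z) holds, and with it (C).

Take a continuous $\varphi\not\equiv0$ on $\R^d$ with compact support in $\inte V\setminus\bigcup_i\ma_iV$. Put $L(v)=\sum_\mg\varphi(\mg^{-1}v)$, where $\mg$ runs over all words in the $\ma_i$, including the empty one. The sets $\mg\supp\varphi$ are pairwise disjoint, and a bounded set meets only finitely many of them. So $L$ is bounded and continuous, vanishes near $0$, and is not identically zero. For $v\in V$, only words with leftmost letter $\ma_i$ contribute to $L(\ma_iv)$. Thus $L(\ma_iv)=L(v)$, and $L$ is harmonic.
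\end{proof}

The following example shows that Theorem \ref{thm:main} applies inside discrete groups.

\begin{exa}
Let $d=2k$ with $k\ge3$, and let $R\ge2$ be an integer. Let $\mu$ be uniform on the matrices
$$\mg_\mb=\begin{pmatrix}\mb&\mI\\ \mI&0\end{pmatrix}\in GL(d,\Z),\qquad\mb\in6kR\,\mI+3\{1,\dots,R\}^{k\times k}.$$
The cube of $\mg_\mb$ is strictly positive. The Zariski closure of $\Gamma$ is a group. It contains the matrices $\mg_\mb\mg_{\mb'}^{-1}$ and $\mg_{\mb'}^{-1}\mg_\mb$, hence both block unipotent subgroups, hence $SL(d,\R)$. So (Z) and (C) hold.

On graphs of $k\times k$ matrices, $\mg_\mb$ acts by $\mathbf z\mapsto(\mb+\mathbf z)^{-1}$. These maps send the ball $\|\mathbf z\|\le1$ into itself, and their images are disjoint because $\|\mb-\mb'\|\ge3$ for $\mb\ne\mb'$. Therefore
$$h=k^2\log R,\qquad\chi=d\gamma_1\le2k\log(9kR+1),$$
and Theorem \ref{thm:main} applies for large $R$. Here the indicator function of $\Z^d\cap V$ is harmonic, so the exceptional null set in that theorem cannot be avoided.
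\end{exa}

\section{Invertible Matrices}

Since Proposition \ref{prop:field} does not use nonnegativity, it also yields a result on the whole space.

\begin{thm}\label{thm:inv}
Let $\mu$ be a law on $GL(d,\R)$ satisfying (Z) and $h>\chi$. If $L$ is a bounded Borel function on $\R^d\setminus\{0\}$ with \eqref{eq:harm} and $L(-v)=L(v)$, then $L$ is constant Lebesgue almost everywhere.
\end{thm}

\begin{proof}
Assume \eqref{eq:radial} and obtain \eqref{eq:tilde} as before, now for a.e.\ $v\in\R^d$. Let $x,y$ be unit vectors with $|x-y|\le\epsilon\le1/4$. Distinguishing whether $|\langle\xi_1,x\rangle|\le\sqrt\epsilon$ and using \eqref{eq:reg}, we find
$$\sup_{r>0}|\tilde L(rx)-\tilde L(ry)|\le C\sqrt\epsilon+C\epsilon^{\beta/2}.$$
So $\tilde L$ is uniformly continuous in direction and logarithmic radius. It is also even and harmonic.

The rest is the argument of \cite{Kesten,Ment}. On projective space, the law of $\R\mPi_nv$ converges to the stationary law $\nu$, uniformly in $v$, by (F2). If $\ma\in\Gamma$ is proximal with dominant eigenvalue $\lambda_\ma$, then its dominant eigenline lies in $\supp\nu$. By the conditional Borel-Cantelli lemma, it happens infinitely often that $\R\mPi_nv$ is as close as we like to this line and the product over the next block is as close as we like to $\ma$. Hence the martingale limits for $v$ and $|\lambda_\ma|v$ agree, and $\tilde L(|\lambda_\ma|v)=\tilde L(v)$. The numbers $\log|\lambda_\ma|$ generate a dense subgroup of $\R$ \cite[Proposition 2.5]{GL}. So $\tilde L$ is a continuous function on projective space, and $\tilde L(v)=\lim\E\tilde L(\mPi_nv)=\int\tilde L\,d\nu$.
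\end{proof}

Evenness is needed. If the matrices are nonnegative and $\xi_1$ is chosen in $V$, then $\E\operatorname{sign}\langle\xi_1,v\rangle$ is continuous, harmonic, constant on rays, and equal to $\pm1$ on $\pm V$. For the same reason, \cite[Theorem 5.2]{Ment} should be read on projective space rather than on the sphere.

\end{document}
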